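\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\boxedtxt}[1]{\begin{center}\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\gbar}{\overline\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\partend}{\hfill$\triangle$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vi}{VI}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Orders of Weak Sharpness, Regularization Rates and Error Bounds for Smooth Monotone Variational Inequalities}
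\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charitha, Dutta and Luke bound the error in regularizing a monotone variational inequality in terms of a real parameter, the order of weak sharpness of the solution set. We ask which orders occur. For a smooth mapping that is monotone on a neighborhood of a polytope, the critical order, if finite, is $1$, an even integer $2k$, or a fraction $2k/(2k-1)$, and all of these occur. For analytic mappings the dual gap function is, up to constant factors, a sum of such powers of the distances to nested polytopes. This description decides exactness of dual gap regularization for every finite convex regularizer. In the inexact case the value of the regularizer converges like $\eps^r$, where $r$ or $1/r$ is an odd integer. It also yields the best exponent in the residual error bound, which for polynomial mappings of degree $d$ is at least $1/d$ in every dimension.
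\end{abstract}

\section{Introduction.}
Let $\Omega\subset\R^n$ be closed and convex and let $F$ be continuous and monotone on $\Omega$. The problem $\vi(F,\Omega)$ reads:
\boxedtxt{determine $x\in\Omega$ with
\begin{equation}\tag{VI}\label{e:VI}
\ip{F(x)}{y-x}\ge0\quad\forall y\in\Omega .
\end{equation}}
Its solution set $S_0$ is the zero set in $\Omega$ of the \emph{dual gap function}
\[
G(x)\equiv\sup_{y\in\Omega}\ip{F(y)}{x-y},
\]
which is convex, and nonnegative on $\Omega$ \cite[Theorem 2.3.5]{FP}. Following the work of Friedlander and Tseng \cite{FT} on convex programs, Charitha, Dutta and Luke \cite{CDL} compare two ways of regularizing \eqref{e:VI} with a convex function $\varphi$ and a parameter $\eps>0$. With $N_\Omega$ the normal cone, these are:
\boxedtxt{\vspace{-\abovedisplayskip}
\begin{gather}
\text{minimize } G(x)+\eps\varphi(x)\ \text{ over }x\in\Omega;\tag{$\mathcal P_\eps$}\label{e:P}\\
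\text{determine } y\in\Omega\text{ with }\ 0\in F(y)+\eps\partial\varphi(y)+N_\Omega(y).\tag{GVI$_\eps$}\label{e:GVI}
\end{gather}}
A regularization is \emph{exact} if its solutions lie in $S_0$ for all small $\eps$. To treat the inexact case, \cite{CDL} extends a notion of Marcotte and Zhu \cite{MZ} from order one to arbitrary real orders.

\begin{defn}[weak sharpness, critical order]
The set $S_0$ is \emph{weakly sharp of order} $\gamma\ge1$ if, for some $c>0$,
\[
G(x)\ge c\dist(x,S_0)^\gamma\quad\forall x\in\Omega .
\]
We call the infimum $\gbar\in[1,\infty]$ of all such $\gamma$ the \emph{critical order}.
\end{defn}

An order $\gamma>1$ places the solutions of \eqref{e:P} within $O(\eps^{1/(\gamma-1)})$ of $S_0$ \cite[Section 3]{CDL}. For \eqref{e:GVI} the same estimate is derived in \cite[Section 4.3]{CDL} from the stronger hypothesis
\begin{equation}\label{e:stronger}
\ip{F(z)}{x-z}\ge c\dist(x,S_0)^\gamma\quad\forall x\in\Omega,\ z=P_{S_0}(x),
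\end{equation}
where $P$ denotes the projection. Sharpness conditions with a free real order also appear in later work on hierarchical problems, for instance \cite{SY,BCH}.

Our question is which values the critical order can take. For merely continuous mappings there is no restriction (Example \ref{eg:limits}), so we work in the following setting.
\boxedtxt{\begin{assumption}\label{hyp}$~$
\begin{enumerate}[(i)]
\item $\Omega\subset\R^n$ is a nonempty polytope.
\item $F$ is $C^\infty$ and monotone on an open convex set $U\supset\Omega$.
\end{enumerate}
\end{assumption}}
Since $\Omega$ is compact, $S_0$ is then nonempty and $G$ is finite and continuous. We make no assumption of uniqueness, nondegeneracy or paramonotonicity. The answer (Theorems \ref{t:flag} and \ref{t:smooth}, Example \ref{eg:main}) is that the finite critical orders are precisely the elements of
\[
\Gamma\equiv\{1\}\cup\Big\{\tfrac{2k}{2k-1}\ \Big|\ k\ge1\Big\}\cup\{2k\mid k\ge1\}
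=\Big\{1,\ \dots,\ \tfrac87,\ \tfrac65,\ \tfrac43,\ 2,\ 4,\ 6,\ 8,\ \dots\Big\}.
\]
For analytic $F$ the critical order is finite and attained, and we determine $G$ up to constant factors. This gives matching upper and lower bounds for the worst-case error of both regularizations, without \eqref{e:stronger}. The two rates agree when $\gbar\ge2$. When $\gbar=2k/(2k-1)$ the error is of order $\eps^{2k-1}$ for \eqref{e:P} and of order $\eps$ for \eqref{e:GVI}.

The even integers have a precedent in harmonic analysis. Schulz \cite{Schulz} showed that near a minimizer a smooth convex function of finite type is, after a rotation, a weighted homogeneous polynomial with even exponents plus a smaller remainder. Proposition \ref{t:normal} is a counterpart for monotone mappings, and we borrow from the convex case the idea of sorting directions by their order of vanishing. The fractional orders come from the skew-symmetric part of the Jacobian and do not arise for gradients. We know of no earlier classification of the orders.

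A by-product concerns error bounds for polynomial data. For affine mappings on polyhedra a local Lipschitz bound is due to Robinson \cite{Robinson}. For polynomial variational inequalities and complementarity problems, Dinh and Pham \cite{DP} and Pham and Nguyen \cite{PN} give explicit H\"older exponents. These need no monotonicity, but they decay exponentially with $n$. For a convex polynomial of degree $d$ on $\R^n$ the exponent $1/d$ is known from Yang \cite{Yang} and, with polyhedral constraints, from Yi, Li and Pong \cite[Section 4.3]{YLP}. Corollary \ref{t:poly} gives the optimal exponents, which do not depend on $n$, for all polynomial mappings that are monotone near a polyhedron.

Section \ref{s:sets} contains the classification. Section \ref{s:G} applies it to \eqref{e:P}, and Section \ref{s:F} to residual error bounds and \eqref{e:GVI}. The examples in Section \ref{s:eg} realize every order and show that the parts of Assumption \ref{hyp} are needed.

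\section{Solution Sets and Their Orders}\label{s:sets}
\subsection{Notation and Basic Facts}
We write $f\lesssim g$ if $f\le Cg$ with a constant $C$ that depends on the data but not on the running variables, and $f\asymp g$ if also $g\lesssim f$. The letters $c,C$ denote positive constants that may change from line to line. We put $p'=p/(p-1)$ and $1/\infty=0$. The support function of $\Omega$ is $\sigma_\Omega$.

The first lemma is an instance of Minty's classical argument. It requires an open domain.

\begin{lemma}\label{l:affine}
Let $A$ be continuous and monotone on an open convex set containing $a$ and $b$. If $\ip{A(a)-A(b)}{a-b}=0$, then $A$ is affine on $[a,b]$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$ let $x=(1-t)a+tb$ and $v=(1-t)A(a)+tA(b)$. Expanding and using the hypothesis, we get for every $y$ in the domain
\[
\ip{A(y)-v}{y-x}=(1-t)\ip{A(y)-A(a)}{y-a}+t\ip{A(y)-A(b)}{y-b}\ge0 .
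\]
Take $y=x+se$, divide by $s$ and let $s\searrow0$. Since $e\in\R^n$ is arbitrary, $A(x)=v$.
\end{proof}

We use Hoffman's bound \cite{Hoffman} in this form: for each matrix $M$ there is a $C$ such that $\dist(x,\{y\mid My\le b\})\le C\|(Mx-b)_+\|$ for all $x$ and all $b$ for which the system is consistent.

\begin{lemma}[sums of powers of polyhedral functions]\label{l:poly}
Let $1=\beta_0<\dots<\beta_m$. Let each of $f_0,\dots,f_m$ be a maximum of finitely many affine functions on $\R^n\times\R^k$. Suppose that on $\Omega\times\R^k$, with $\Omega$ a polytope, they are nonnegative and have a common zero. Let $Q_j$ be the projection to $\R^n$ of
\[
R_j\equiv\{(x,\xi)\in\Omega\times\R^k\mid f_0(x,\xi)=\dots=f_j(x,\xi)=0\}.
\]
Then $Q_0\supset\dots\supset Q_m$ are nonempty polytopes and, for $x\in\Omega$,
\begin{enumerate}[(i)]
\item $\dist(x,Q_j)\lesssim\sum_{i\le j}f_i(x,\xi)$ for all $\xi\in\R^k$;
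\item $\inf_\xi\sum_jf_j(x,\xi)^{\beta_j}\asymp\sum_j\dist(x,Q_j)^{\beta_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $R_j$ is the polyhedron on which $x\in\Omega$ and all affine pieces of $f_0,\dots,f_j$ are nonpositive. So $Q_j$ is a polytope, and Hoffman's bound gives (i).

The infimum in (ii) is bounded on $\Omega$, as $\xi=0$ shows. We may therefore restrict it to those $\xi$ for which $\tau=\sum_jf_j^{\beta_j}$ is below a fixed constant. Then $f_i\le\tau^{1/\beta_i}\lesssim\tau^{1/\beta_j}$ for $i\le j$, and (i) gives $\dist(x,Q_j)^{\beta_j}\lesssim\tau$.

For the converse let $\tau$ be the right side of (ii), which is also bounded. Put $x^j=P_{Q_j}(x)$, $x^{-1}=x$ and $R_{-1}=\Omega\times\R^k$. Then $\|x^i-x^{i-1}\|\lesssim\tau^{1/\beta_j}$ for $0\le i\le j$. Choose $\xi^m$ with $(x^m,\xi^m)\in R_m$ and proceed downwards. If $(x^j,\xi^j)\in R_j\subset R_{j-1}$, then $\xi^j$ violates the inequalities defining the nonempty fiber of $R_{j-1}$ over $x^{j-1}$ by at most $C\|x^j-x^{j-1}\|$. Hoffman's bound provides $\xi^{j-1}$ in that fiber with $\|\xi^{j-1}-\xi^j\|\lesssim\|x^j-x^{j-1}\|$. The final point $(x,\xi^{-1})$ is within $C\tau^{1/\beta_j}$ of $(x^j,\xi^j)$, where the Lipschitz function $f_j$ vanishes. Hence $f_j(x,\xi^{-1})^{\beta_j}\lesssim\tau$ for every $j$.
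\end{proof}

\subsection{A Normal Form for Analytic Monotone Mappings}
Translate so that $0\in S_0$. We split $F$ as follows.
\boxedtxt{\vspace{-\abovedisplayskip}
\begin{gather*}
q\equiv F(0),\qquad K\equiv\tfrac12\big(DF(0)-DF(0)^T\big),\\
H(x)\equiv F(x)-q-Kx,\qquad h(x)\equiv\ip{H(x)}{x}.
\end{gather*}}
The mapping $H$ is monotone on $U$, $H(0)=0$, and $DH(0)$ is symmetric. Monotonicity along rays gives
\begin{equation}\label{e:ray}
0\le h(sx)\le s\,h(x)\quad\forall x\in U,\ s\in[0,1].
\end{equation}

\begin{propn}[normal form]\label{t:normal}
Let Assumption \ref{hyp} hold with $F$ real analytic. There are orthonormal coordinates and $p_1,\dots,p_n\in\{2,4,6,\dots\}\cup\{\infty\}$ such that, with
\[
I\equiv\{i\mid p_i<\infty\},\qquad w(x)\equiv\sum_{i\in I}\frac{|x_i|^{p_i}}{p_i},
\]
the following hold.
\begin{enumerate}[(i)]
\item $|H_i(x)|\lesssim w(x)^{1-1/p_i}$ on compact subsets of $U$, for $i=1,\dots,n$.
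\item $h(x)\gtrsim w(x)$ on compact subsets of $U$.
\item $-C\big(w(x)+w(y)\big)\le\ip{H(y)}{x-y}\le Cw(x)-cw(y)$ for all $x,y\in\Omega$.
\end{enumerate}
If $F$ is a polynomial mapping of degree at most $d$, then $p_i\le d+1$ for $i\in I$.
\end{propn}
\begin{proof}
Let $\nu(v)$ be the order of vanishing of $t\mapsto h(tv)$ at $t=0$. Since $h\ge0$ on a full neighborhood of $0$, it is a positive even integer or $\infty$.

\emph{Weights of monomials.} Let $e_1,\dots,e_n$ be any basis, $E$ the matrix with these columns, and $p_i=\nu(e_i)$. We claim that every monomial $x^\ell$ occurring in the Taylor series at $0$ of the $i$th component of $E^TH(Ex)$ satisfies
\begin{equation}\label{e:weight}
\frac1{p_i}+\sum_j\frac{\ell_j}{p_j}\ge1 .
\end{equation}
The mapping $E^TH(Ex)$ is again monotone, vanishes at $0$ and has a symmetric derivative there, and its inner product with $x$ is $h(Ex)$. So in proving the claim we may take $E$ to be the identity.

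Suppose \eqref{e:weight} fails for some monomial. Put $\omega_j=1/p_j$ if $p_j<\infty$, and take the other $\omega_j>0$ so small that
\[
\mu\equiv\min\{\omega_i+\ip{\ell}{\omega}\mid x^\ell\text{ occurs in }H_i\}<1 .
\]
All weights are positive, so the minimum is attained, and by finitely many pairs $(i,\ell)$. Let $\Lambda_t=\diag(t^{\omega_j})$. As $t\searrow0$ the monotone mappings $t^{-\mu}\Lambda_tH(\Lambda_tx)$ converge locally uniformly on $\R^n$ to the nonzero polynomial mapping $A$ formed by the terms of weight $\mu$. Thus $A$ is monotone on $\R^n$, $A(0)=0$, and $DA(0)=\lim t^{-\mu}\Lambda_tDH(0)\Lambda_t$ is symmetric. For each $j$ and $s\in\R$ we have $h(t^{\omega_j}se_j)=O(t)$, whence
\[
sA_j(se_j)=\lim_{t\searrow0}t^{-\mu}h(t^{\omega_j}se_j)=0 .
\]
Lemma \ref{l:affine} therefore applies to any two points of the $j$th axis, and $A(se_j)=sA(e_j)$. Now for all $y\in\R^n$ and $s\in\R$,
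\[
0\le\ip{A(y)-sA(e_j)}{y-se_j}=\ip{A(y)}{y}-s\big(A_j(y)+\ip{A(e_j)}{y}\big).
\]
It follows that $A_j(y)=-\ip{A(e_j)}{y}$, so $A$ is linear and skew-symmetric. Being also symmetric, it is zero. This contradiction proves \eqref{e:weight}.

\emph{Choice of coordinates.} For even $p$ the set $V_p=\{v\mid\nu(v)\ge p\}$ is a subspace. It is clearly closed under scalar multiples. If $u,v\in V_p$ are independent, complete them to a basis. By \eqref{e:weight} every monomial of $h(x_1u+x_2v)$ has degree at least $p$, so $u+v\in V_p$. The chain $\R^n=V_2\supset V_4\supset\cdots$ stabilizes at $Z\equiv\{v\mid\nu(v)=\infty\}$. From now on $e_1,\dots,e_n$ is a union of orthonormal bases of $Z$ and of the spaces $V_p\cap V_{p+2}^\perp$, and $p_i=\nu(e_i)$. Then $Z=\{w=0\}$, and $\nu(v)=p$ for every nonzero $v$ supported on $\{i\mid p_i=p\}$. In the polynomial case $h$ has degree at most $d+1$, which bounds the finite $p_i$.

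\medskip
(i). Suppose $(i,\ell)$ violates \eqref{e:weight}. It still does so after the entries $\ell_j$ with $j\notin I$ are increased. So the restriction of $\partial^\ell H_i$ to $Z$ has zero Taylor series at $0$, and by analyticity it vanishes on the convex set $Z\cap U$. Hence the expansion $H_i(x)=\sum_\ell c_\ell(x-z)^\ell$ at any $z\in Z\cap U$ contains only terms satisfying \eqref{e:weight}. Choose $\rho>0$ so that the expansion is valid and absolutely convergent for $\|x-z\|_\infty\le\rho$. For such $x$ let $\tau=\max_{j\in I}|x_j/\rho|^{p_j}\le1$, with $\tau=0$ if $I=\emptyset$. Then $\tau\lesssim w(x)$, and every term that occurs obeys
\[
|(x-z)^\ell|\le\rho^{|\ell|}\tau^{\sum_j\ell_j/p_j}\le\rho^{|\ell|}\tau^{1-1/p_i}.
\]
Summation proves (i) near $z$. Near a point outside $Z$ the function $w$ is bounded away from zero. Compactness completes the argument.\partend

(ii). We may assume $I\ne\emptyset$. On $Z^\perp$ let $\Lambda_t=\diag(t^{1/p_j})_{j\in I}$. By \eqref{e:weight} every monomial $x^\ell$ of $h$ has $\sum_j\ell_j/p_j\ge1$. So $t^{-1}h(\Lambda_tv)$ converges locally uniformly on $Z^\perp$, as $t\searrow0$, to a polynomial $h_0$. It satisfies \eqref{e:ray} and $h_0(\Lambda_tv)=th_0(v)$.

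Suppose $h_0(v)=0$ with $v\neq0$. By \eqref{e:ray} the polynomial $s\mapsto h_0(sv)$ vanishes identically. Let $p$ be the largest $p_j$ with $v_j\ne0$, and let $\bar v$ be the part of $v$ supported on $\{j\mid p_j=p\}$. Then $t^{-1/p}\Lambda_tv\to\bar v$ and $h_0(t^{-1/p}\Lambda_tv)=th_0(t^{-1/p}v)=0$, so $h_0(\bar v)=0$. But $h_0(\bar v)=\lim t^{-1}h(t^{1/p}\bar v)>0$, because $\nu(\bar v)=p$. Thus $h_0$ is positive on the compact set $\{v\in Z^\perp\mid w(v)=1\}$. Since $w(\Lambda_tv)=tw(v)$, uniform convergence on this set yields $h(v)\gtrsim w(v)$ for small $v\in Z^\perp$.

For small $z\in Z$, each monomial of $h(z+v)-h(v)$ contains a coordinate of $z$. The termwise estimate used in (i) gives $|h(z+v)-h(v)|\lesssim\|z\|w(v)$. So $h\gtrsim w$ on a neighborhood of $0$ in $\R^n$. A fixed factor $s\in(0,1]$ moves any given compact subset of $U$ into this neighborhood, and on that subset $h(x)\ge h(sx)\gtrsim w(sx)\gtrsim w(x)$ by \eqref{e:ray}.\partend

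(iii). Fix $\lambda>1$ with $\lambda\Omega\subset U$, and note that $\Omega\subset\lambda\Omega$. We use (i), together with Young's inequality for $i\in I$ and the boundedness of $x_i$ for $i\notin I$, to obtain
\begin{equation}\label{e:young}
|\ip{H(y)}{x}|\lesssim w(x)+w(y)\quad\forall x,y\in\lambda\Omega .
\end{equation}
This gives the lower bound. For the upper bound let $x,y\in\Omega$ and $s\in(0,1]$. Monotonicity, \eqref{e:young} and $w(sy)\le s^2w(y)$ give
\begin{align*}
\lambda\ip{H(y)}{x-y}+(\lambda-1)h(y)&=\ip{H(y)}{\lambda x-y}\\
&\le h(\lambda x)-s^{-1}\ip{H(\lambda x)}{sy}\le C\big(s^{-1}w(x)+s\,w(y)\big),
\end{align*}
with $C$ independent of $s$. Apply (ii) to $h(y)$ and fix $s$ small.
\end{proof}

\subsection{The Dual Gap Function of an Analytic Problem}
We can now state the main result.

\begin{thm}\label{t:flag}
Let Assumption \ref{hyp} hold with $F$ real analytic. There are numbers $1=\gamma_0<\gamma_1<\dots<\gamma_m$ in $\Gamma$, where $m\ge0$, and polytopes
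\[
\Omega\supset Q_0\supsetneq Q_1\supsetneq\dots\supsetneq Q_m=S_0
\]
with the following properties.
\begin{enumerate}[(i)]
\item For $x\in\Omega$,
\begin{equation}\label{e:flag}
G(x)\asymp\sum_{j=0}^m\dist(x,Q_j)^{\gamma_j}.
\end{equation}
\item The critical order is $\gbar=\gamma_m$, and $S_0$ is weakly sharp of this order.
\item If $F$ is a polynomial mapping of degree at most $d$, then each $\gamma_j$ with $j\ge1$ equals $p$ or $p'$ for an even $p\le d+1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) and (iii). We use the notation of Proposition \ref{t:normal}. Since $0\in S_0$, we have $\ip qx\ge0$ on $\Omega$. Skew-symmetry of $K$ gives
\[
\ip{F(y)}{x-y}=\ip qx-\ip{q+Kx}{y}+\ip{H(y)}{x-y}.
\]
For $a>0$ define
\[
\Psi_a(x)\equiv\max_{y\in\Omega}\{-\ip{q+Kx}{y}-a\,w(y)\}\ge0 .
\]
If $a\le b$, then $\Psi_a\ge\Psi_b\ge(a/b)\Psi_a$. To see the second inequality, replace $y$ by $sy$ with $s=a/b$ and use $w(sy)\le s^2w(y)$. So $\Psi_a\asymp\Psi_1$ for each fixed $a$. By Proposition \ref{t:normal}(iii),
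\[
\ip qx+\Psi_C(x)-Cw(x)\le G(x)\le\ip qx+\Psi_c(x)+Cw(x).
\]
The choice $y=x/2$ in the definition of $G$ shows in addition that $G(x)\ge h(x/2)\gtrsim w(x)$. Therefore
\begin{equation}\label{e:model}
G(x)\asymp\ip qx+w(x)+\Psi_1(x)\quad\text{on }\Omega .
\end{equation}
The function $w$ is finite and convex. So the conjugate of the sum of $w$ and the indicator function of $\Omega$ is the infimal convolution of their conjugates \cite[Theorem 16.4]{CA}, that is,
\[
\Psi_1(x)=\min_{\xi\in Z^\perp}\Big\{\sigma_\Omega(-q-Kx-\xi)+\sum_{i\in I}\frac{|\xi_i|^{p_i'}}{p_i'}\Big\}.
\]
List the distinct numbers among $1$, $p_i$ and $p_i'$ ($i\in I$) as $1=\beta_0<\beta_1<\cdots$, and put
\begin{equation}\label{e:fj}
\begin{aligned}
f_0(x,\xi)&\equiv\ip qx+\sigma_\Omega(-q-Kx-\xi),\\
f_j(x,\xi)&\equiv\sum_{i\in I,\ p_i=\beta_j}|x_i|+\sum_{i\in I,\ p_i'=\beta_j}|\xi_i|\qquad(j\ge1).
\end{aligned}
\end{equation}
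These are maxima of finitely many affine functions. They are nonnegative on $\Omega\times Z^\perp$, since $0\in\Omega$ makes $\sigma_\Omega\ge0$. They all vanish at $(0,0)$, since $\sigma_\Omega(-q)=0$. Now \eqref{e:model} says that $G(x)\asymp\inf_\xi\sum_jf_j(x,\xi)^{\beta_j}$, and Lemma \ref{l:poly}(ii) turns this into a sum of powers of distances to nested polytopes.

A term whose polytope equals the preceding one is dominated by the preceding term, because $\Omega$ is bounded. Deleting all such terms and renumbering gives \eqref{e:flag}. The last polytope is the zero set of $G$ in $\Omega$, which is $S_0$. The exponents lie in $\Gamma$ and satisfy (iii) by Proposition \ref{t:normal}. For later use we record that Lemma \ref{l:poly}(i) gives
\begin{equation}\label{e:hoff}
\dist(x,S_0)\lesssim\sum_{j:\ \beta_j\le\gamma_m}f_j(x,\xi)\quad\forall(x,\xi)\in\Omega\times Z^\perp .
\end{equation}
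\partend

(ii). The last term of \eqref{e:flag} shows that $\gamma_m$ is an order. If $m=0$ we are done. For $1\le j\le m$, convexity of $Q_{j-1}$ and \eqref{e:flag} give
\begin{equation}\label{e:segment}
G\big(z+t(a-z)\big)\lesssim t^{\gamma_j}\quad\forall a\in Q_{j-1},\ z\in S_0,\ t\in[0,1].
\end{equation}
Take $j=m$, $a\in Q_{m-1}\setminus S_0$ and $z=P_{S_0}(a)$. The point $z+t(a-z)$ is at distance $t\|a-z\|$ from $S_0$, so no smaller number is an order.
\end{proof}

\begin{remark}
If $DF$ is symmetric at some solution, we may take $K=0$. Then $\Psi_1=0$, the variable $\xi$ is not needed, and $\gbar$ is $1$ or even. The orders strictly between $1$ and $2$ are thus absent for gradient mappings.
\end{remark}

\subsection{Smooth Mappings}
Without analyticity the critical order may be infinite, and a finite critical order need not be attained (Example \ref{eg:main}). Its possible finite values, however, are the same.

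\begin{thm}\label{t:smooth}
Let Assumption \ref{hyp} hold and suppose $\gbar<\infty$. Then
\begin{enumerate}[(i)]
\item $S_0$ is a polytope;
\item $\gbar\in\Gamma$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix an order $\hat\gamma$ of weak sharpness.

(i). For $a,b\in S_0$ the numbers $\ip{F(a)}{b-a}$ and $\ip{F(b)}{a-b}$ are nonnegative with nonpositive sum, so both vanish. By Lemma \ref{l:affine}, $F$ agrees on the convex set $S_0$ with an affine mapping $\widehat F$ defined on $\aff S_0$. Fix $b\in S_0$. The polynomial $\ip{\widehat F(x)}{b-x}$ vanishes on $S_0$, hence on $\aff S_0$. Consequently
\[
\widehat S\equiv\{x\in\Omega\cap\aff S_0\mid\ip{\widehat F(x)}{y-x}\ge0\ \ \forall y\in\Omega\}
\]
is cut out of $\Omega\cap\aff S_0$ by the linear inequalities $\ip{\widehat F(x)}{y-b}\ge0$, with $y$ a vertex of $\Omega$. So $\widehat S$ is a polytope containing $S_0$.

Suppose $x\in\widehat S\setminus S_0$. Let $z=P_{S_0}(x)$ and $x_t=z+t(x-z)\in\widehat S$ for $t\in[0,1]$. All derivatives of $F-\widehat F$ along $\aff S_0$ vanish on the relative interior of $S_0$, and hence at $z$. By monotonicity, for every $N$,
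\[
G(x_t)\le\max_{y\in\Omega}\ip{F(x_t)}{x_t-y}\lesssim\|F(x_t)-\widehat F(x_t)\|=O(t^N).
\]
Since $\dist(x_t,S_0)=t\|x-z\|$, this contradicts weak sharpness. Thus $S_0=\widehat S$.\partend

(ii). Let $N>2\hat\gamma+1$ be even. We claim that to each $\bar x\in S_0$ there corresponds a $p\in\Gamma$, $p\le2\hat\gamma$, such that
\begin{equation}\label{e:claim}
\gbar\ge p\,(1-1/N)\qquad\text{and}\qquad G(x)\gtrsim\dist(x,S_0)^{pN/(N-1-p)}\ \text{ for }x\in\Omega\text{ near }\bar x .
\end{equation}
Granting this, cover $S_0$ by finitely many of these neighborhoods and let $p_N$ be the largest of the corresponding numbers $p$. On the rest of $\Omega$ the function $G$ is bounded away from zero, so
\[
p_N(1-1/N)\le\gbar\le p_NN/(N-1-p_N).
\]
Hence $p_N\to\gbar$ as $N\to\infty$. As $\Gamma$ is closed, $\gbar\in\Gamma$.

\emph{A polynomial approximation.} To prove the claim take $\bar x=0$. Let $F_N$ be the Taylor polynomial of $F$ at $0$ of degree $N$, and put
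\[
\widetilde F(x)\equiv F_N(x)+\|x\|^{N-2}x .
\]
This is a polynomial mapping. Near $0$ it satisfies
\[
\|F(x)-\widetilde F(x)\|\lesssim\|x\|^{N-1},\qquad \ip{D\widetilde F(x)v}{v}\ge\big(\|x\|^{N-2}-C\|x\|^N\big)\|v\|^2 .
\]
So $\widetilde F$ is monotone on an open ball about $0$. Let $\widetilde\Omega$ be the intersection of $\Omega$ with a small cube centered at $0$ inside this ball, and let $\widetilde G$ be the dual gap function of $\vi(\widetilde F,\widetilde\Omega)$. Since $\widetilde F(0)=F(0)$, we have $\widetilde G(0)=0$.

Let $x,y\in\Omega$ and $\|x\|\le s\le s_0$, with $s_0$ small. The point $y_s=x+s(y-x)$ lies in $\widetilde\Omega$ and has norm $O(s)$. By monotonicity,
\[
s\ip{F(y)}{x-y}\le\ip{F(y_s)}{x-y_s}\le\widetilde G(x)+Cs^N .
\]
Thus $sG(x)\le\widetilde G(x)+Cs^N$. In the same way $s\widetilde G(x)\le G(x)+Cs^N$. Choose $s^N=\widetilde G(x)+\|x\|^N$ in the first inequality and $s^N=G(x)+\|x\|^N$ in the second. For $x\in\Omega$ near $0$ this gives
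\begin{equation}\label{e:compare}
G(x)\lesssim\big(\widetilde G(x)+\|x\|^N\big)^{1-1/N},\qquad
\widetilde G(x)\lesssim\big(G(x)+\|x\|^N\big)^{1-1/N}.
\end{equation}

\emph{The choice of $p$.} Theorem \ref{t:flag} applied to $\widetilde G$ gives exponents $\tilde\gamma_j$ and polytopes $\widetilde Q_j\ni0$. Let $T_j$ and $T$ be the tangent cones at $0$ to $\widetilde Q_j$ and to $S_0$. All these sets are polyhedral by (i), so near $0$ the distance to each polytope equals the distance to its cone.

Let $j$ be the largest index with $\tilde\gamma_j\le2\hat\gamma$. For $v\in T_j$ we have $\widetilde G(tv)=O(t^{2\hat\gamma})$ as $t\searrow0$, so $G(tv)=o(t^{\hat\gamma})$ by \eqref{e:compare}. Since $G(tv)\gtrsim t^{\hat\gamma}\dist(v,T)^{\hat\gamma}$, we conclude that $T_j\subset T$. Let $i\le j$ be the smallest index with $T_i\subset T$, and set $p=\tilde\gamma_i$.

If $i=0$, then $p=1\le\gbar$. Otherwise take $v\in T_{i-1}\setminus T$. Then $\widetilde G(tv)=O(t^p)$, so $G(tv)=O(t^{p(1-1/N)})$, while $\dist(tv,S_0)=t\dist(v,T)$. This proves the first half of \eqref{e:claim}.

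For the second half put $a=pN/(N-1)<N$. Near $0$ we have $\widetilde G(x)\gtrsim\dist(x,T_i)^p\ge\dist(x,T)^p$. By \eqref{e:compare} there is a $c\in(0,1]$ such that
\[
G(x)+\|x\|^N\ge2c\,\delta^a,\qquad\delta\equiv\dist(x,T)=\dist(x,S_0),
\]
for $x\in\Omega$ in a ball about $0$ of radius at most $1$. Apply this inequality at $sx$, where $s=(c\delta^a)^{1/(N-a)}\le1$. Since $G$ is convex and $G(0)=0$,
\[
G(x)\ge G(sx)\ge2cs^a\delta^a-s^N=s^N\gtrsim\delta^{aN/(N-a)} .
\]
Finally $aN/(N-a)=pN/(N-1-p)$, which proves \eqref{e:claim}.
\end{proof}

\section{Rates for the regularized VI: regularizing the dual gap function}\label{s:G}
In this section and the next we assume the following, unless stated otherwise.
\boxedtxt{\begin{assumption}\label{hyp2}$~$
\begin{enumerate}[(i)]
\item Assumption \ref{hyp} holds and $F$ is real analytic.
\item $\varphi:U\to\R$ is convex, and $0<\eps\le1$.
\end{enumerate}
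\end{assumption}}
Let $Q_j$ and $\gamma_j$ be as in Theorem \ref{t:flag}, and let $\varphi^*\equiv\min_{S_0}\varphi$. Let $L$ bound the subgradients of $\varphi$ on $\Omega$, so that $\varphi$ is $L$-Lipschitz there. A \emph{Lagrange multiplier} for minimizing $\varphi$ over $\Omega$ subject to $G\le0$ is a $\lambda\ge0$ with $\varphi+\lambda G\ge\varphi^*$ on $\Omega$. The link between multipliers and exactness is due to \cite{FT,CDL}. The following integer determines when a multiplier exists, and what happens when it does not.

\begin{defn}[level of a regularizer]
The \emph{level} of $\varphi$ is the smallest $j$ with $\min_{Q_j}\varphi=\varphi^*$.
\end{defn}

If $m\ge1$, the top level $m$ is reached by the Tikhonov regularizer $\frac12\|x-a\|^2$ with $a\in Q_{m-1}\setminus S_0$.

\begin{thm}\label{t:gap}
Under Assumption \ref{hyp2}, let $\varphi$ have level $j$ and let $x_\eps$ be any solution of \eqref{e:P}.
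\begin{enumerate}[(i)]
\item If $j=0$, a Lagrange multiplier exists and \eqref{e:P} is exact.
\item If $j\ge1$, no multiplier exists, and
\[
\varphi^*-\varphi(x_\eps)\asymp\eps^{r},\qquad G(x_\eps)\asymp\eps^{1+r},\qquad\text{where } r=\frac1{\gamma_j-1}.
\]
Either $r$ or $1/r$ is an odd integer.
\item If $j\ge1$, then $\eps^{r}\lesssim\dist(x_\eps,S_0)\lesssim\eps^{1/(\gbar-1)}$. The two bounds agree when $j=m$.
\end{enumerate}
\end{thm}
\begin{proof}
By the definition of the level and by \eqref{e:flag},
\begin{equation}\label{e:deficit}
\varphi^*-\varphi(x)\le L\dist(x,Q_j)\le C\,G(x)^{1/\gamma_j}\quad\forall x\in\Omega .
\end{equation}

(i). Here \eqref{e:deficit} says that $C$ is a multiplier. Thus $G+\eps\varphi\ge\eps\varphi^*+(1-C\eps)G$ on $\Omega$. The value $\eps\varphi^*$ is attained on $S_0$, so $G(x_\eps)=0$ for $\eps<1/C$.\partend

(ii). Choose $a\in Q_{j-1}$ with $\varphi(a)<\varphi^*$, and $z\in S_0$ with $\varphi(z)=\varphi^*$. By \eqref{e:segment} and convexity of $\varphi$, the value of $G+\eps\varphi$ at $z+t(a-z)$ is at most $\eps\varphi^*+Ct^{\gamma_j}-c\eps t$. Taking for $t$ a small fixed multiple of $\eps^r$ yields
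\begin{equation}\label{e:value}
G(x_\eps)+\eps\varphi(x_\eps)\le\eps\varphi^*-c\,\eps^{1+r}.
\end{equation}
Write $\Delta=\varphi^*-\varphi(x_\eps)$. Then \eqref{e:value} gives $\Delta\gtrsim\eps^r$ and $G(x_\eps)\le\eps\Delta$, and \eqref{e:deficit} gives $\Delta^{\gamma_j}\lesssim G(x_\eps)$. Since $r\gamma_j=1+r$, both estimates follow. A multiplier would force $\Delta\lesssim G(x_\eps)$, which fails as $\eps\searrow0$. Finally, $r=1/(2k-1)$ if $\gamma_j=2k$, and $r=2k-1$ if $\gamma_j=2k/(2k-1)$.\partend

(iii). Both bounds follow from (ii) and the chain
\[
\dist(x_\eps,S_0)^{\gbar}\lesssim G(x_\eps)\le\eps\Delta\le\eps L\dist(x_\eps,S_0).
\]
The upper bound is the one proved in \cite[Section 3]{CDL}.
\end{proof}

\begin{cor}[fast convergence implies exactness]
Under Assumption \ref{hyp2}, let $F$ be a polynomial mapping of degree at most $d$. If $\dist(x_{\eps_k},S_0)=o(\eps_k^d)$ along some sequence $\eps_k\searrow0$, then \eqref{e:P} is exact.
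\end{cor}
\begin{proof}
At a level $j\ge1$ we would have $r\le d$ by Theorem \ref{t:flag}(iii), contradicting the lower bound in Theorem \ref{t:gap}(iii).
\end{proof}

\section{Rates for the regularized VI: regularizing the mapping}\label{s:F}
\subsection{Error bounds}
The critical order also governs the residual of \eqref{e:VI}, through the odd integer
\[
\kappa\equiv\max\{1,\gbar-1\}.
\]

\begin{thm}\label{t:residual}
Let Assumption \ref{hyp} hold with $F$ real analytic. Then
\[
\dist(x,S_0)^\kappa\lesssim\dist\big(0,F(x)+N_\Omega(x)\big)\quad\forall x\in\Omega .
\]
\end{thm}
\begin{proof}
We keep the notation of the proof of Theorem \ref{t:flag}. Let $v\in F(x)+N_\Omega(x)$, so that
\begin{equation}\label{e:res}
\ip{F(x)}{x-y}\le\ip v{x-y}\quad\forall y\in\Omega .
\end{equation}
Put $z=P_{S_0}(x)$ and $\delta=\|x-z\|$. By \eqref{e:model} we have $w(z)=0$, and so $H(z)=0$ by Proposition \ref{t:normal}(i). Hence $\ip{q+Kx}{x-z}=\ip{F(z)}{x-z}\ge0$. Proposition \ref{t:normal}(iii), applied to the pair $(z,x)$, and \eqref{e:res} now give
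\begin{equation}\label{e:w}
w(x)\lesssim\ip{H(x)}{x-z}\le\ip{F(x)}{x-z}\le\|v\|\delta .
\end{equation}

We estimate the functions \eqref{e:fj} at $\xi=P_{Z^\perp}H(x)$. By Proposition \ref{t:normal}(i) and \eqref{e:w}, $\|H(x)-\xi\|\lesssim w(x)\lesssim\|v\|$. Moreover, by \eqref{e:res},
\[
\ip qx+\sigma_\Omega(-F(x))=\max_{y\in\Omega}\ip{F(x)}{x-y}-h(x)\le C\|v\| .
\]
Since $-q-Kx-\xi=-F(x)+(H(x)-\xi)$ and $\sigma_\Omega$ is Lipschitz, $f_0(x,\xi)\lesssim\|v\|$. For $i\in I$ we have $|\xi_i|\lesssim w(x)^{1-1/p_i}\lesssim w(x)^{1/2}$ and $|x_i|\lesssim w(x)^{1/p_i}$. As $\kappa+1=\max\{2,\gbar\}$, it follows that $f_j(x,\xi)\lesssim w(x)^{1/(\kappa+1)}$ whenever $1<\beta_j\le\gbar$. Then \eqref{e:hoff} and \eqref{e:w} yield
\[
\delta\lesssim\|v\|+(\|v\|\delta)^{1/(\kappa+1)} .
\]
According to which term is larger, $\delta\lesssim\|v\|$ or $\delta^\kappa\lesssim\|v\|$. The first implies the second, because $\delta$ is bounded.
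\end{proof}

To obtain computable bounds, fix $\alpha>0$ and recall Fukushima's regularized gap function \cite{Fukushima},
\[
\theta_\alpha(x)\equiv\ip{F(x)}{x-y_\alpha(x)}-\tfrac\alpha2\|x-y_\alpha(x)\|^2,\qquad y_\alpha(x)\equiv P_\Omega\big(x-\tfrac1\alpha F(x)\big).
\]

\begin{cor}[dimension-free exponents]\label{t:poly}
Let $\Omega$ be a polyhedron, possibly unbounded. Let $F$ be a polynomial mapping of degree at most $d$, $d\ge1$, that is monotone on an open convex set containing $\Omega$, and suppose $S_0\ne\emptyset$. Let $d_0$ be the largest odd integer not exceeding $d$. Then on every bounded set $B\subset\Omega$,
\[
\dist(x,S_0)^{d_0+1}\lesssim G(x),\qquad\dist(x,S_0)^{d_0}\lesssim\|x-y_\alpha(x)\|,\qquad\dist(x,S_0)^{2d_0}\lesssim\theta_\alpha(x).
\]
None of the three powers can be lowered for this class of problems.
\end{cor}
\begin{proof}
Take $\bar x\in S_0$ and a cube whose interior contains $\bar x$, $B$ and $y_\alpha(B)$. Let $\Omega'$ be its intersection with $\Omega$, and let $S'$ be the solution set of $\vi(F,\Omega')$. Points of $S'$ interior to the cube belong to $S_0$. They are dense in $S'$, which is convex and contains $\bar x$. Hence $S'\subset S_0$.

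By Theorem \ref{t:flag}, $S'$ is weakly sharp of order $d_0+1$. The dual gap function of $\vi(F,\Omega')$ is at most $G$, so the first bound holds. For $y=y_\alpha(x)$ we have $\alpha(x-y)-F(x)\in N_\Omega(y)\subset N_{\Omega'}(y)$. Thus $F(y)+N_{\Omega'}(y)$ contains a vector of norm $O(\|x-y\|)$. Theorem \ref{t:residual}, with $\kappa\le d_0$, gives
\[
\dist(x,S_0)\le\|x-y\|+C\|x-y\|^{1/d_0}\lesssim\|x-y\|^{1/d_0}.
\]
The same normal vector, tested against $x-y$, gives $\theta_\alpha(x)\ge\frac\alpha2\|x-y\|^2$, and the third bound follows. For $F(x)=x^{d_0}$ on $[-1,1]$ the two sides of each bound are comparable near $0$.
\end{proof}

In particular, the local Lipschitz error bound known for affine mappings extends to quadratic mappings that are monotone near $\Omega$.

\subsection{Rates of the regularized solutions}
\begin{thm}\label{t:direct}
Under Assumption \ref{hyp2}, let $y_\eps$ be any solution of \eqref{e:GVI}.
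\begin{enumerate}[(i)]
\item $\dist(y_\eps,S_0)\lesssim\eps^{1/\kappa}$.
\item If $\varphi$ has level $j\ge1$, then $\dist(y_\eps,S_0)\gtrsim\eps^{1/\max\{1,\gamma_j-1\}}$.
\end{enumerate}
The two bounds agree when $j=m\ge1$. The number $\kappa$ is the smallest exponent in $[1,\infty)$ for which Theorem \ref{t:residual} holds.
\end{thm}
\begin{proof}
(i). The set $F(y_\eps)+N_\Omega(y_\eps)$ contains a vector of norm at most $L\eps$. Apply Theorem \ref{t:residual}.\partend

(ii). Let $z=P_{S_0}(y_\eps)$ and $\delta=\|y_\eps-z\|$, so that $\varphi(y_\eps)\ge\varphi^*-L\delta$. By \eqref{e:GVI} and the subgradient inequality, $\ip{F(y_\eps)}{x-y_\eps}\ge\eps(\varphi(y_\eps)-\varphi(x))$ on $\Omega$. Hence
\begin{equation}\label{e:test}
\eps\big(\varphi^*-\varphi(x)\big)\le\ip{F(y_\eps)}{x-y_\eps}+\eps L\delta\quad\forall x\in\Omega .
\end{equation}
First take $x=x_\eps$, a solution of \eqref{e:P}. The inner product is at most $G(x_\eps)$, so \eqref{e:value} gives $\delta\gtrsim\eps^{1/(\gamma_j-1)}$.

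Next take for $x$ a fixed $a\in Q_{j-1}$ with $\varphi(a)<\varphi^*$. By \eqref{e:segment}, $t\ip{F(z)}{a-z}\le G(z+t(a-z))=o(t)$, so $\ip{F(z)}{a-z}\le0$. Since $F$ is Lipschitz on $\Omega$, the right side of \eqref{e:test} is at most $C\delta$, and $\delta\gtrsim\eps$. The two lower bounds together give (ii).\partend

For the last statement we may assume $\kappa>1$, so that $m\ge1$. A smaller exponent in Theorem \ref{t:residual} would improve (i). This would contradict (ii) for a Tikhonov regularizer of level $m$, for which $y_\eps$ exists because $\Omega$ is compact.
\end{proof}

\section{Illustration and Conclusion}\label{s:eg}
\subsection{A Damped Rotation}
\begin{eg}[every order occurs]\label{eg:main}
Let $p$ be a positive even integer. On $[-1,1]$ the mapping $F\equiv1$ has $G(x)=x+1$ and $\gbar=1$. The mapping $F(x)=x^{p-1}$ has $G(x)=cx^p$ and $\gbar=p$.

For the fractional orders let $\Omega=[-1,1]^2$ and
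\[
F(u,v)=\big(v,\ \psi(v)-u\big),\qquad\psi(v)=v^{p-1}.
\]
This mapping is monotone on $\R^2$, and
\[
G(u,v)=\max_{|a|,|b|\le1}\{bu-av+\psi(b)(v-b)\}=|v|+\max_{|b|\le1}\{bu-b\psi(b)+\psi(b)v\}.
\]
Put $g(u)=\max_{|b|\le1}\{bu-b\psi(b)\}=(p-1)|u/p|^{p'}$. Then
\begin{equation}\label{e:eg}
\max\{|v|,g(u)\}\le G(u,v)\le2|v|+g(u).
\end{equation}
So \eqref{e:flag} holds with $Q_0=[-1,1]\times\{0\}$, $Q_1=S_0=\{0\}$ and $\gamma_1=\gbar=p'$. We note the following.
\begin{itemize}
\item Condition \eqref{e:stronger} fails for every $\gamma$, because $F(0)=0$.
\item The regularizer $\varphi=v$ has level $0$, so \eqref{e:P} is exact. Problem \eqref{e:GVI} is solved by $(\eps,0)$ and is not exact.
\item The regularizer $\varphi=u$ has level $1$, so the error of \eqref{e:P} is of order $\eps^{p-1}$. Problem \eqref{e:GVI} is solved by $(-\eps^{p-1},-\eps)$, with error of order $\eps$.
\item If instead $\psi(v)=ve^{-1/v^2}$, then \eqref{e:eg} still holds with $g(u)=\max_{|b|\le1}\{bu-b\psi(b)\}$. The maximizing $b$ tends to $0$ with $u$, so $g(u)=o(|u|)$. On the other hand $b\psi(b)\lesssim b^p$ gives $g(u)\gtrsim|u|^{p'}$ for every even $p$. For this smooth mapping $\gbar=1$ is not attained.\hfill$\Box$
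\end{itemize}
\end{eg}

\subsection{The Role of the Assumptions}
\begin{eg}\label{eg:limits}$~$
\begin{itemize}
\item \emph{Smoothness.} For any real $\gamma>1$, the mapping $F(x)=|x|^{\gamma-1}\operatorname{sign}x$ on $[-1,1]$ has $G(x)=c|x|^\gamma$.

\item \emph{Polyhedrality.} Let $F(u,v)=(v,-u)$ on the disc $u^2+(v-1)^2\le1$, and put $\rho=\|(u,v)\|$. Then $G=u+\rho$, so $(\rho-u)G=v^2$. On the disc $\rho^2\le2v$, which gives $G\ge\rho^3/8$. At boundary points with $u<0$ we have $G\le\rho^3/4$. Thus $\gbar=3$.

\item \emph{Monotonicity beyond $\Omega$.} The mapping $F(x)=x^2$ is monotone on $[0,1]$, and $G(x)=4x^3/27$, so $\gbar=3$.

\item \emph{Dependence on the dimension.} We adapt the familiar chain of convex quadratic inequalities (compare \cite{WP}). Let $g_1(u)=u_1^2$ and $g_i(u)=u_i^2-u_{i-1}$ for $2\le i\le k$. The saddle mapping
\[
F(u,\lambda)=\Big(\sum_i\lambda_i\nabla g_i(u),\ -g(u)\Big)
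\]
of $\ip\lambda{g(u)}$ is quadratic, and monotone on $\Omega=[-1,1]^k\times[0,1]^k$. Convexity of the $g_i$ gives $G(u,0)=\sum_i\max\{g_i(u),0\}$. The $u$-part of any saddle point minimizes this function and is therefore $0$. At $u_i=t^{2^{k-i}}$, $\lambda=0$ we have $G=t^{2^k}$, while the distance to $S_0$ is at least $t$. So $\gbar\ge2^{n/2}$. A quadratic mapping that is monotone near $\Omega$ has $\gbar\le2$.

\item \emph{The rate of \eqref{e:GVI}.} For $k=1$ the last mapping is $F(u,\lambda)=(2\lambda u,-u^2)$, and $S_0=\{0\}\times[0,1]$. The choice $y=(u/2,1)$ gives $G\ge u^2/2$, so $S_0$ is weakly sharp of order $2$. Yet for $\varphi=\lambda-u$ the point $(\sqrt\eps,\sqrt\eps/2)$ solves \eqref{e:GVI}. Thus, when $F$ is monotone on $\Omega$ only, weak sharpness cannot replace \eqref{e:stronger}.\hfill$\Box$
\end{itemize}
\end{eg}

\subsection{Conclusion}
For smooth mappings that are monotone near a polytope, the finite critical orders of weak sharpness are $1$, the even integers and their conjugate exponents. In the analytic case one chain of polytopes decides exactness of dual gap regularization and fixes the worst-case rates of both regularizations. We leave two questions open. The first is to describe the critical orders of analytic mappings that are monotone on $\Omega$ only, or on convex sets with curved analytic boundary. Example \ref{eg:limits} shows that further values appear in both cases. The second is whether Theorem \ref{t:residual} holds for $C^\infty$ mappings with an arbitrarily small loss in the exponent.

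\begin{thebibliography}{99}
\bibitem{BCH} R.~I. Bo\c t, E.~Chenchene and D.~A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181 (2026).
\bibitem{CDL} C.~Charitha, J.~Dutta and D.~R. Luke, Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities, arXiv:1410.3695 (2014).
\bibitem{DP} B.~V. Dinh and T.-S. Pham, Error bounds of regularized gap functions for polynomial variational inequalities, arXiv:2003.10327 (2020).
\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
\bibitem{FT} M.~P. Friedlander and P.~Tseng, Exact regularization of convex programs, \emph{SIAM J. Optim.} 18 (2007), 1326--1350.
\bibitem{Fukushima} M.~Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, \emph{Math. Program.} 53 (1992), 99--110.
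\bibitem{Hoffman} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{MZ} P.~Marcotte and D.~Zhu, Weak sharp solutions of variational inequalities, \emph{SIAM J. Optim.} 9 (1998), 179--189.
\bibitem{PN} T.-S. Pham and C.~H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332 (2019).
\bibitem{Robinson} S.~M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{CA} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SY} S.~Samadi and F.~Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, \emph{SIAM J. Optim.} 35 (2025).
\bibitem{Schulz} H.~Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, \emph{Indiana Univ. Math. J.} 40 (1991), 1267--1275.
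\bibitem{WP} T.~Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, \emph{Optimization} 31 (1994), 1--12.
\bibitem{Yang} W.~H. Yang, Error bounds for convex polynomials, \emph{SIAM J. Optim.} 19 (2009), 1633--1647.
\bibitem{YLP} M.~Yi, G.~Li and T.~K. Pong, Error bound for convex inequality systems via error-bound residual functions, arXiv:2612.36997 (2026).
\end{thebibliography}
\end{document}
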